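# On the Number of Pieces in Max-of-Quadratics Lyapunov Functions for Equal-Neighbor Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equal-neighbor averaging among $n\ge 8$ agents, over arbitrarily varying connected undirected graphs, has no quadratic Lyapunov function. We ask how many nonnegative definite quadratic forms are needed for their maximum to be one. For all sufficiently large $n$, the answer is exactly $\binom n2-\lfloor 2n/3\rfloor$. If the maximum must decrease strictly at every step until consensus is reached, the answer is $2^{\Theta(n)}$.

## I. Introduction

In the equal-neighbor algorithm, each of $n$ agents repeatedly replaces its value by the average over its current neighborhood. We consider communication graphs that are undirected and connected, but may change arbitrarily from one step to the next.

Olshevsky and Tsitsiklis [9] proved that for $n\ge8$ this algorithm has no quadratic Lyapunov function, confirming a numerical finding of [4]. They contrast quadratic functions with the span $\max_i x_i-\min_i x_i$, on which the usual convergence proofs rest. But the square of the span is itself built from quadratics: it is the maximum of the $\binom n2$ forms $(x_i-x_j)^2$. So one quadratic is too few, and $\binom n2$ are enough. How many are needed?

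We show that for all sufficiently large $n$, the least number of nonnegative definite quadratic forms whose maximum is a Lyapunov function is

$$\binom n2-\Big\lfloor \frac{2n}{3}\Big\rfloor .$$

An optimal function is obtained by dividing the agents into triples, and replacing the three squared differences within each triple by a multiple of its sample variance. For large $n$, convex forms of any fixed higher degree do no better. We also show that requiring a strict decrease at every step makes the number exponential in $n$.

Section II describes the model and the earlier work. Section III determines the exact number of pieces. Section IV treats strict decrease and lists what remains open.

## II. The Algorithm and Its Lyapunov Functions

Let $N=\{1,\ldots,n\}$. All communication graphs have node set $N$, are undirected, and contain every self-loop. We will not mention the self-loops when describing a graph. If $N_i$ is the set of neighbors of $i$, including $i$ itself, one iteration maps $x$ to $Ax$, where

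$$(Ax)_i=\frac1{|N_i|}\sum_{j\in N_i}x_j .$$

Let $\mathcal A$ be the set of matrices that arise in this way from connected graphs.

We write $\mathbf e$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $\mathbf 1_S$ for the indicator vector of a set $S$. We also let $\operatorname{sp}(x)=\max_i x_i-\min_i x_i$ and $C=[-1,1]^n$.

**Definition 1.** Let $d\ge2$ be even. A *Lyapunov function of degree $d$ with $m$ pieces* is a function $F=\max\{Q_1,\ldots,Q_m\}$ such that:

- (a) Each $Q_k$ is a nonzero convex homogeneous polynomial of degree $d$.
- (b) $F(Ax)\le F(x)$ for all $A\in\mathcal A$ and $x\in\mathbb R^n$.
- (c) $Q_k(\mathbf e)=0$ for all $k$.

When $d=2$, we have $Q_k(x)=x^TM_kx$ with $M_k$ symmetric and nonnegative definite, and we call $F$ a *max-of-quadratics* Lyapunov function. If, in addition, every $M_k$ has rank one, we call $F$ *polyhedral*.

The case $d=2$, $m=1$ is the definition used in [9]. Quadratic functions become available again if the node degrees are held fixed [10], or if the function may vary with time along a given sequence of matrices [12]. Here we ask for one function that serves all of $\mathcal A$.

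Maxima of quadratic or linear functions are a standard tool for switched linear systems [2], [6]. The closest lower bounds that we know of are due to Ahmadi and Jungers [1]. For every $m$, they exhibit a stable pair of $2\times2$ matrices that has no such Lyapunov function with $m$ pieces. Their matrices are tuned to $m$, as are those in an earlier result on polynomial degree [5], so these results give no bound for $\mathcal A$. Contraction of stochastic matrices in general seminorms is studied in [7], [8].

To our knowledge, the only earlier bounds on the number of quadratic pieces for $\mathcal A$ are the lower bound $2$ from [9] and the upper bound $\binom n2$ from the span. The proof in [9] symmetrizes a candidate function over all relabelings of the agents. This does not preserve the number of pieces, so we need a different argument.

## III. The Exact Number of Pieces

**Theorem 2.** *For every even $d\ge2$, there is an integer $n_0(d)$ with the following properties.*

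- *(a) For $n\ge n_0(d)$, the least number of pieces in a Lyapunov function of degree $d$ is $\binom n2-\lfloor 2n/3\rfloor$.*
- *(b) For $n\ge n_0(2)$, the least number of pieces in a polyhedral Lyapunov function is $\binom n2-\lfloor n/2\rfloor$.*

The proof gives $n_0(2)\le2^{100}$, which we have not tried to optimize. Proposition 8 gives a weaker quadratic lower bound that does not need such large $n$.

The lower bound proceeds in three stages. First, we find many disjoint groups of agents, called *reservoirs*, on which a given Lyapunov function is forced to behave like the span. Second, we connect three chosen agents to a reservoir, which forces some piece to be sensitive to those agents. Unless many pieces are spent on these agents, one such piece must be nearly independent of all other agents. Third, we count: omitting the pieces for two overlapping pairs forces a piece for their union, and this trade is most favorable for disjoint triangles.

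We begin with the construction.

**Lemma 3.** *For every $n\ge4$, there are Lyapunov functions with the numbers of pieces stated in Theorem 2.*

**Proof.** Partition $N$ into blocks of size at most three. Take the piece $(x_i-x_j)^2$ for every pair of agents in different blocks. For every block $B=\{i,j,k\}$ of size three, take also the piece

$$q_B(x)=\tfrac12\big[(x_i-x_j)^2+(x_i-x_k)^2+(x_j-x_k)^2\big]=\Big(x_i-\frac{x_j+x_k}2\Big)^2+\tfrac34(x_j-x_k)^2 .$$

Let $F$ be the maximum of these pieces. If the sorted values in $B$ have gaps $\alpha$ and $\beta$, then $q_B=\alpha^2+\alpha\beta+\beta^2\le(\alpha+\beta)^2$. Hence $F\le \operatorname{sp}^2$.

Fix $x$, label the agents so that $x_1\ge\cdots\ge x_n$, and let

$$\Delta=\frac{x_1+x_2}{2}-\frac{x_{n-1}+x_n}{2}.$$

In a connected graph, every agent averages the values of at least two agents. Therefore $F(Ax)\le\operatorname{sp}(Ax)^2\le\Delta^2$, and it suffices to show that $\sqrt{F(x)}\ge\Delta$.

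This is clear if $1$ and $n$ lie in different blocks. Suppose they lie in the same block $B$.

- If $B$ contains neither $2$ nor $n-1$, then $\sqrt{F(x)}\ge\max\{x_1-x_{n-1},\,x_2-x_n\}\ge\Delta$.
- If $B=\{1,2,n\}$, then $\sqrt{q_B(x)}\ge (x_1+x_2)/2-x_n\ge\Delta$.
- If $B=\{1,n-1,n\}$, then $\sqrt{q_B(x)}\ge x_1-(x_{n-1}+x_n)/2\ge\Delta$.

Relative to $\binom n2$, a block of size three saves two pieces, and a block of size two saves one. Using $\lfloor n/3\rfloor$ triples, with the remaining agents in one block, saves $\lfloor2n/3\rfloor$. Raising the pieces to the power $d/2$ gives a function of degree $d$. Using $\lfloor n/2\rfloor$ pairs instead gives the polyhedral function. ∎

We turn to the lower bound. Fix a Lyapunov function $F$ of degree $d$. Each piece $Q$ is even and convex and vanishes at the origin, so it is nonnegative. The function $g=Q^{1/d}$ is the gauge of the symmetric convex set $\{Q\le1\}$, and is therefore a seminorm. In this section we refer to these seminorms as the pieces.

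Let $f=F^{1/d}$, scaled so that $\max_{x\in C}f(x)=1$. Since $g(\mathbf e)=0$, adding a multiple of $\mathbf e$ to $x$ does not change $g(x)$. It follows that

$$g(x)\le f(x)\le\tfrac12\operatorname{sp}(x). \tag{1}$$

Let $\mu$ be a subgradient of $f$ at a maximizer $x^*\in C$. Then $\mu^Tx^*=1$ and $\mu^Tx\le f(x)$ for all $x$. Consequently,

$$\mu^T\mathbf e=0,\qquad \sum_i|\mu_i|=1. \tag{2}$$

We measure the dependence of a piece $g$ on a set $S$ of agents by

$$w_g(S)=\max\{g(z): z\in C,\ z_i=0\text{ for all } i\notin S\}.$$

This set function is monotone and subadditive, and $w_g(N)\le1$. We will use the constants

$$K=256^d,\qquad \theta=\frac1{dK},\qquad r=\frac{192}{\theta},\qquad L=2K^3+3,\qquad n_0(d)=2r^2L .$$

Until the end of the proof of Theorem 2, we assume that $n\ge n_0(d)$.

The next lemma is the only place where we use that the pieces come from polynomials. Its proof is the standard argument from uniform convexity.

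**Lemma 4.** *Let $g$ be a piece.*

- *(a) In any family of disjoint sets, at most $K$ sets $S$ satisfy $w_g(S)\ge1/128$.*
- *(b) If $x\in C$ vanishes on $S$ and $g(x)\ge1-\theta$, then $w_g(S)\le1/128$.*

**Proof.** Let $Q=g^d$. For any vectors $x$ and $z$, the polynomial

$$\phi(s)=\tfrac12\big(Q(x+sz)+Q(x-sz)\big)-Q(x)$$

is even and convex, and $\phi(0)=0$. Hence $0\le\phi\le\phi(1)$ on $[-1,1]$. Its coefficient of $s^d$ is $Q(z)$. By Chebyshev's theorem [11], the coefficient of $s^d$ in a polynomial of degree at most $d$ is at most $2^{d-1}$ times its largest absolute value on $[-1,1]$. In particular,

$$\max\{Q(x+z),Q(x-z)\}\ge Q(x)+2^{-d}Q(z). \tag{3}$$

For (a), let $z_1,z_2,\ldots$ attain $w_g(S_1),w_g(S_2),\ldots$, where the $S_i$ are disjoint. Using (3), choose signs one at a time so that $Q(\sum_i\pm z_i)\ge2^{-d}\sum_iQ(z_i)$. The signed sum lies in $C$, so $\sum_i w_g(S_i)^d\le2^d$. This proves (a).

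For (b), let $z$ attain $w_g(S)$. Then $x\pm z\in C$, and (3) gives

$$w_g(S)^d\le2^d\big(1-(1-\theta)^d\big)\le2^dd\theta=128^{-d}. \qquad ∎$$

**Lemma 5.** *There are pairwise disjoint sets $I_1,J_1,\ldots,I_L,J_L$, each of size $r$, with the following property. If $y\in C$ equals $\alpha$ on $I_s$ and $-\beta$ on $J_s$ for some $s$, then*

$$f(y)\ge\frac{\alpha+\beta}{2}-\frac{\theta}{48}.$$

**Proof.** Form the sets from the $2rL$ agents with the smallest values of $|\mu_i|$. By (2), the sum of $|\mu_i|$ over these agents is at most $2rL/n\le1/r$.

Fix $s$ and consider the following connected graph. The set $I_s\cup J_s$ is a clique. Every other agent $i$ is joined to all of $I_s$ if $\mu_i>0$, and to all of $J_s$ otherwise. Let $A$ be the corresponding matrix.

Define $z_i=\alpha$ if $\mu_i>0$, and $z_i=-\beta$ otherwise. By (2), $\mu^Tz=(\alpha+\beta)/2$. The difference $|(Ay)_i-z_i|$ is at most $2/(r+1)$ outside $I_s\cup J_s$, and at most $2$ inside. Therefore

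$$f(y)\ge f(Ay)\ge\mu^TAy\ge\frac{\alpha+\beta}2-\frac4r=\frac{\alpha+\beta}2-\frac{\theta}{48}. \qquad ∎$$

The reservoirs are the sets $R_s=I_s\cup J_s$.

**Lemma 6.** *Let $T=\{i,j,k\}$ be a set of three agents disjoint from $R_s$, and let $v=e_i-e_j-e_k$. There is a piece $g$ with $g(v)\ge9/16$ for which at least one of the following holds:*

- *(i) $w_g(R_s)\ge1/128$;*
- *(ii) $w_g(N\setminus T)\le1/64$ and $g(v)\ge31/32$.*

**Proof.** Let $u=\mathbf 1_{I_s}-\mathbf 1_{J_s}$ and $x=v+(1-\theta)u$. Consider the graph in which $N\setminus R_s$ is a clique, each agent of $I_s$ is joined only to $i$, and each agent of $J_s$ is joined only to $j$ and $k$. This graph is connected. The vector $Ax$ equals $1-\theta/2$ on $I_s$ and $-(1-\theta/3)$ on $J_s$. By Lemma 5,

$$f(x)\ge f(Ax)\ge1-\frac{5\theta}{12}-\frac\theta{48}=1-\frac{7\theta}{16}.$$

Choose a piece with $g(x)=f(x)$. Since $x=\theta v+(1-\theta)(u+v)$ and $u+v\in C$, we have $g(x)\le\theta g(v)+1-\theta$. Hence $g(v)\ge9/16$.

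Lemma 4(b) gives $w_g(N\setminus(T\cup R_s))\le1/128$. If (i) fails, subadditivity yields $w_g(N\setminus T)\le1/64$, and then

$$g(v)\ge g(x)-g(u)\ge1-\theta-\tfrac1{64}\ge\tfrac{31}{32}. \qquad ∎$$

We now classify the pieces. A piece $g$ *belongs to a pair* $P\subset N$ if $w_g(N)\ge1/2$ and $w_g(N\setminus P)\le1/32$.

A piece belongs to at most one pair. Otherwise, subadditivity would give $w_g(N\setminus\{i\})\le1/16$ for some $i$. Then $g(x)=g(x-x_i\mathbf e)\le1/8$ for all $x\in C$, contradicting $w_g(N)\ge1/2$.

Call a pair *missing* if no piece belongs to it. Call a piece *extra* if it belongs to no pair. Thus

$$m\ge\binom n2-\#\{\text{missing pairs}\}+\#\{\text{extra pieces}\}. \tag{4}$$

An extra piece *belongs to a triple* $T$ if $w_g(N)\ge1/2$ and $w_g(N\setminus T)\le1/64$. This triple is also unique. Indeed, two such triples would make $g$ belong to any pair containing their intersection.

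An agent $i$ is *heavy* for $g$ if $g(e_i)\ge1/32$. By Lemma 4(a), each piece has at most $K$ heavy agents. A missing pair is *expensive* if there are at least $K^2$ extra pieces for which both of its agents are heavy. Let $H$ be the simple graph on $N$ whose edges are the missing pairs that are not expensive.

**Lemma 7.** *If $\{i,j\}$ and $\{i,k\}$ are distinct edges of $H$, then some extra piece $g$ belongs to $\{i,j,k\}$ and satisfies $g(e_i-e_j-e_k)\ge31/32$.*

**Proof.** Let $v=e_i-e_j-e_k$, and let $\mathcal G$ be the collection of pieces with $g(v)\ge9/16$. Each of them has $w_g(N)\ge 1/2$.

Every $g\in\mathcal G$ is extra. It cannot belong to $\{i,j\}$ or $\{i,k\}$, because these pairs are missing. For any other pair $P$, the vector that agrees with $v$ on $P$ and vanishes elsewhere has span at most $1$. If $g$ belonged to $P$, then (1) would give $g(v)\le1/2+1/32<9/16$.

Next, (1) gives $g(e_i)\le1/2$ and $g(e_j+e_k)\le1/2$. For $g\in\mathcal G$, the triangle inequality then implies

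$$g(e_i)\ge\tfrac1{16},\qquad g(e_j)+g(e_k)\ge\tfrac1{16}.$$

So $i$ and at least one of $j,k$ are heavy for $g$. Since neither $\{i,j\}$ nor $\{i,k\}$ is expensive, $|\mathcal G|<2K^2$.

By Lemma 4(a), fewer than $2K^3$ reservoirs satisfy $w_g(R_s)\ge1/128$ for some $g\in\mathcal G$. At most three reservoirs meet $\{i,j,k\}$. Since $L=2K^3+3$, some reservoir does neither. When Lemma 6 is applied to this reservoir, alternative (ii) must hold. ∎

**Proof of Theorem 2.** By Lemma 3, only the lower bounds remain. A *wedge* is an unordered pair of edges of $H$ with a common endpoint. If $h_i$ is the degree of $i$ in $H$, there are $\sum_i\binom{h_i}2$ wedges. Assign each wedge to one piece supplied by Lemma 7.

Let $\gamma=1/3$ for part (a), and $\gamma=1/2$ for part (b). We charge each extra piece $g$ in two ways:

1. It pays $\gamma$ for every wedge assigned to it.
2. It pays $1/K^2$ for every expensive pair whose two agents are heavy for $g$.

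We claim that no piece pays more than $1$. Charges of the second kind total at most $\binom K2/K^2\le1/2$. So the claim holds for any piece that is assigned at most one wedge.

Suppose that $g$ is assigned two or more wedges. They all lie on the unique triple $T$ to which $g$ belongs, so $T$ is a triangle of $H$. No agent outside $T$ is heavy for $g$, because $w_g(N\setminus T)\le1/64$. No pair inside $T$ is expensive. Hence $g$ pays only for its wedges, of which there are at most three. This proves the claim in part (a).

In part (b), a piece cannot be assigned two wedges. Write $g(x)=|c^Tx|$. Then $w_g(S)=\sum_{l\in S}|c_l|$, and $|c_l|\le1/2$ by (1). Two wedges on $\{i,j,k\}$, with common endpoints $i$ and $j$ respectively, would give

$$\tfrac{31}{16}\le|c_i-c_j-c_k|+|c_j-c_i-c_k|=2\max\{|c_i-c_j|,\,|c_k|\}.$$

This forces $|c_i|+|c_j|\ge31/32$. Since $w_g(N)\le1$, the piece would belong to $\{i,j\}$, although it is extra. The claim follows.

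Each expensive pair accounts for a total charge of at least $1$. Therefore

$$\#\{\text{extra pieces}\}\ge\#\{\text{expensive pairs}\}+\gamma\sum_i\binom{h_i}2 .$$

The number of missing pairs is $\#\{\text{expensive pairs}\}+\frac12\sum_ih_i$. Substituting in (4), we obtain

$$m\ge\binom n2-\sum_{i=1}^n\left[\frac{h_i}2-\gamma\binom{h_i}2\right].$$

For $\gamma=1/3$, the summand is $h_i(4-h_i)/6\le2/3$. For $\gamma=1/2$, it is $h_i(3-h_i)/4$, which is at most $1/2$ for integer $h_i$. Since $m$ is an integer, both bounds follow. ∎

Quadratic growth can be established with much smaller constants.

**Proposition 8.** *For $n\ge16$, every max-of-quadratics Lyapunov function has at least $\big((n-16)/48\big)^2$ pieces.*

**Proof.** Keep the normalization that gave (1) and (2). Choose disjoint two-element sets $I,J$ uniformly at random, and let $x=\mathbf 1_I-\mathbf 1_J$. Build the graph from the proof of Lemma 5 on these two sets. Then $Ax$ vanishes on $I\cup J$, and $\mu_i(Ax)_i=\frac23|\mu_i|$ elsewhere. Thus

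$$\mathbb E f(x)\ge\frac23\Big(1-\frac4n\Big)=\frac12+\frac{n-16}{6n}.$$

For a piece $g$, let $a_g=g(\mathbf 1_I)$ and $b_g=g(\mathbf 1_J)$. Both are at most $1/2$, so

$$g(x)-\tfrac12\le a_g+b_g-\tfrac12\le2a_gb_g .$$

Write $g(z)^2=z^TMz$. Averaging over $z\in\{\pm1\}^n$ shows that $\operatorname{tr}M\le1$. Also $a_g^2\le2\sum_{i\in I}M_{ii}$, and similarly for $b_g$. Hence

$$\mathbb E\,a_g^2b_g^2\le\frac{16}{n(n-1)}\sum_{i\ne j}M_{ii}M_{jj}\le\frac{16}{n^2}.$$

Combining these estimates gives

$$\Big(\frac{n-16}{6n}\Big)^2\le\Big(\mathbb E\max_g 2a_gb_g\Big)^2\le4\sum_g\mathbb E\,a_g^2b_g^2\le\frac{64m}{n^2}. \qquad ∎$$

## IV. The Number of Pieces Needed for Strict Decrease

The span can stay constant during an iteration, and so can the functions in Lemma 3. How many pieces does it take to rule this out?

Call a Lyapunov function *strict* if $F(Ax)<F(x)$ for every $A\in\mathcal A$ and every $x$ that is not a multiple of $\mathbf e$. By compactness, a strict function satisfies $F(Ax)\le\lambda F(x)$ for some $\lambda<1$. It therefore certifies a convergence rate from a single iteration.

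**Theorem 9.** *There is an absolute constant $\kappa$ such that the following hold for all $n\ge2$.*

- *(a) There is a strict polyhedral Lyapunov function with at most $n^22^{n-1}$ pieces.*
- *(b) Every strict polyhedral Lyapunov function has at least $(2^n-2)/(4n^3)$ pieces.*
- *(c) Every strict max-of-quadratics Lyapunov function has at least $(2^{\lfloor n/2\rfloor}-1)/(2n^\kappa)$ pieces.*

Part (a) uses the familiar observation that connectivity enlarges the support of a probability vector at every step, as in the convergence proofs of [3], [4].

The lower bounds use *double stars*: two centers $a,b$ are joined, and every other agent is joined to exactly one center. Graphs made of two stars also underlie the examples in [9], [10]. We show that a single piece can decrease under all double stars at only an exponentially small fraction of a set of test vectors.

**Proof of (a).** For nonempty $I\subseteq N$, let $\mathcal P_I$ be the set of probability vectors $p$ supported on $I$ with $p_i\ge n^{-|I|}$ for all $i\in I$. This is a simplex with $|I|$ vertices. Choose numbers $1-n^{-n}<\lambda_1<\cdots<\lambda_n=1$, and define

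$$h(x)=\max\big\{\lambda_{|I|}(p^Tx-x_j):\ \emptyset\ne I\subseteq N,\ p\in\mathcal P_I,\ j\in N\big\}.$$

It suffices to let $p$ range over vertices. Thus $h$ is a maximum of at most $n\sum_I|I|=n^22^{n-1}$ linear functions, all vanishing at $\mathbf e$. Singleton sets $I$ show that $h(x)\ge\lambda_1\operatorname{sp}(x)$.

Let $\operatorname{sp}(x)>0$ and $A\in\mathcal A$, and consider a term of $h(Ax)$. If $I\ne N$, the set $I'=\bigcup_{i\in I}N_i$ strictly contains $I$. The probability vector $A^Tp$ is supported on $I'$, and its entries there are at least $n^{-|I|-1}$. So $A^Tp\in\mathcal P_{I'}$, and

$$\lambda_{|I|}\big(p^TAx-(Ax)_j\big)\le\lambda_{|I|}\big(p^TAx-\min_ix_i\big)\le\frac{\lambda_{|I|}}{\lambda_{|I'|}}h(x)<h(x).$$

If $I=N$, then $p$ puts weight at least $n^{-n}$ on a smallest component of $Ax$. The term is then at most

$$(1-n^{-n})\operatorname{sp}(Ax)<\lambda_1\operatorname{sp}(x)\le h(x).$$

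Thus $h(Ax)<h(x)$. The required function is $\max\{h(x),h(-x)\}^2$, whose pieces are the squares of the nonzero linear functions defining $h$. ∎

**Proof of (b).** Write $F(x)=\max_k(c_k^Tx)^2$. Take $x=\mathbf 1_I-\mathbf 1_J$, where $I$ and $J$ are nonempty and partition $N$. Choose $c\in\{\pm c_1,\ldots,\pm c_m\}$ with $c^Tx=\sqrt{F(x)}$. Strictness gives $c^TAx<c^Tx$ for every $A\in\mathcal A$. Let $W=\{i:c_ix_i\le0\}$.

For $a\in I$ and $b\in J$, form the double star in which every other agent $i$ is joined to $a$ if $c_i>0$, and to $b$ otherwise. A leaf in $W$ raises $c^Tx$ by $|c_i|$, and the other leaves do not move. The center $a$ lowers $c^Tx$ by at most $2\max\{c_ax_a,0\}$, and similarly for $b$. Hence

$$\sum_{i\in W\setminus\{a,b\}}|c_i|<2\max\{c_ax_a,0\}+2\max\{c_bx_b,0\}. \tag{5}$$

In particular, $W$ cannot meet both $I$ and $J$. Replacing $(x,c)$ by $(-x,-c)$ if necessary, assume that $W\cap I=\emptyset$.

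Let $a$ minimize $c_i$ over $I$, so that $c_a>0$. Every $j\in J$ with $c_j\ge c_a$ lies in $W$. If $W$ is nonempty, apply (5) with $b\in W$. This shows that at most one such $j$ differs from $b$. In all cases, $I$ is obtained from $\{i:c_i\ge c_a\}$ by deleting at most two agents.

For a given $c$, there are at most $n\big(1+n+\binom n2\big)\le n^3$ such sets. There are at most $2m$ choices of $c$, and two choices for the sign of $x$. Therefore $2^n-2\le4mn^3$. ∎

**Proof of (c).** Partition $N$ into sets $N^+$ and $N^-$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $y=\mathbf 1_{N^+}-\mathbf 1_{N^-}$. The test vectors are $x=\mathbf 1_I-\mathbf 1_J$, where $I\subseteq N^+$ and $J\subseteq N^-$ are nonempty.

Fix a piece $Q(z)=z^TMz$, and define

$$\omega_i=|(My)_i|+M_{ii}.$$

These weights do not depend on the test vector. Suppose that $Q(x)=F(x)$ at a test vector $x$, so that $Q(Ax)<Q(x)$ for all $A\in\mathcal A$. Let $Z=N\setminus(I\cup J)$. We will show that

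$$\sum_{i\in Z}\omega_i<1156\,(\omega_a+\omega_b)\qquad\text{for all }a\in I,\ b\in J. \tag{6}$$

Fix $a$ and $b$. Let $\mathcal S$ be the set of vectors with entries $\pm1$ on $Z$ and $0$ elsewhere. For $s\in\mathcal S$, form the double star in which $I\setminus\{a\}$ and $\{i:s_i=1\}$ are joined to $a$, and the other leaves are joined to $b$. Then

$$Ax=x+s/2+u,$$

where $u$ is supported on $\{a,b\}$. Since $(Ax)_a\in[0,1]$ and $(Ax)_b\in[-1,0]$, we have $|u_a|,|u_b|\le1$.

Put $q=Mx$ and $\rho=2(|q_a|+|q_b|+M_{aa}+M_{bb})$. We have $Q(s/2+u)\ge Q(s)/8-Q(u)$ and $Q(u)\le2(M_{aa}+M_{bb})$. Therefore

$$0>Q(Ax)-Q(x)=q^Ts+2q^Tu+Q(s/2+u)\ge q^Ts+Q(s)/8-\rho .$$

Applying this to both $s$ and $-s$ gives $|q^Ts|+Q(s)/8<\rho$ for all $s\in\mathcal S$. It follows that

$$\sum_{i\in Z}|q_i|<\rho,\qquad \max_{s\in\mathcal S}Q(s)<8\rho,\qquad \sum_{i\in Z}M_{ii}<8\rho,$$

where the last inequality comes from averaging $Q$ over $\mathcal S$.

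Now $y=x+s^0$ for some $s^0\in\mathcal S$. By the Cauchy–Schwarz inequality for $M$,

$$\sum_{i\in Z}|(Ms^0)_i|=\max_{s\in\mathcal S}s^TMs^0<8\rho .$$

Since $My=q+Ms^0$, these bounds give $\sum_{i\in Z}\omega_i<17\rho$.

It remains to bound $\rho$. By Cauchy–Schwarz again,

$$|q_a|\le|(My)_a|+\sqrt{8\rho M_{aa}}\le|(My)_a|+\rho/8+16M_{aa},$$

and likewise for $b$. Substituting into the definition of $\rho$ yields $\rho\le\rho/2+34(\omega_a+\omega_b)$. So $\rho\le68(\omega_a+\omega_b)$, which proves (6).

Choose $a$ and $b$ to minimize $\omega_i$ over $I$ and $J$, respectively. If $\omega_a\ge\omega_b$, then by (6) fewer than $2312$ agents of $Z$ have $\omega_i\ge\omega_a$. Hence $I$ is obtained from $\{i\in N^+:\omega_i\ge\omega_a\}$ by deleting fewer than $2312$ agents. For the given piece, this leaves at most $n^\kappa$ possibilities for $I$, where $\kappa=2313$. If $\omega_b\ge\omega_a$, the same holds for $J$.

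Thus each piece attains the maximum on a fraction at most $2n^\kappa/(2^{\lfloor n/2\rfloor}-1)$ of the test vectors. Some piece attains the maximum at every test vector, and the bound follows. ∎

We close with three questions that these results leave open.

- (a) What is the smallest valid threshold $n_0(2)$ in Theorem 2?
- (b) For strict polyhedral functions, Theorem 9 shows that the least number of pieces is $2^n$, up to polynomial factors. For quadratic pieces of arbitrary rank, it only places the base of the exponential between $\sqrt2$ and $2$. What is the correct base?
- (c) Our lower bounds concern maxima of convex pieces. Can indefinite pieces, or other ways of patching quadratics together, reduce the count?
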